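# Sharp Quasi-NP-Hardness of Approximating Width and the Centered Hard-Margin Eν–SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

When the class hulls intersect, training the Eν–SVM is a non-convex problem. We determine how closely its global minimum can be approached in polynomial time in the hard-margin case ($\nu\le 2/m$ for $m$ samples) with centered overlap, meaning that the Minkowski difference of the hulls is symmetric about the origin. This case contains the problem of computing the width of a point set.

Assume that NP has no randomized quasi-polynomial time algorithms. For $\ell_p$ regularization with $1\le p\le2$, the best achievable ratio is then asymptotically $\sqrt{2\ln m}/\gamma_p$, where $\gamma_p$ is the $L_p$ norm of a standard Gaussian. For $2<p<\infty$, even $2^{(\log m)^{1-\varepsilon}}$ is out of reach. Assuming only P ≠ NP, we exclude the ratio $(\log m)^{1/2-\varepsilon}$ for every finite $p\ge1$. The lower bounds persist for every fixed rational $\nu\in(0,1)$ if the overlap is not required to be centered.

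Under the first assumption, it follows that $\sqrt{2\ln m}$ is the exact approximation threshold for width, and that the logarithmic ratio for Boolean quadratic programming is optimal up to a constant factor.

**Keywords:** Eν–SVM, convex hulls, width, hardness of approximation, quadratic programming

## 1. Introduction

Consider $m$ samples $(X_i,y_i)\in\mathbb R^n\times\{\pm1\}$, and let $M_\pm$ index the two classes. The Eν–SVM of Pérez-Cruz et al. (2003), in the $\ell_p$ form studied by Barbero et al. (2015), is

$$
\min_{W,b,\rho,\xi}\ -\nu\rho+\frac1m\sum_i\xi_i
\quad\text{s.t.}\quad y_i(W\cdot X_i+b)\ge\rho-\xi_i,\quad \xi_i\ge0,\quad \|W\|_p=1. \tag{1}
$$

Barbero et al. show that eliminating $b,\rho,\xi$ leaves $\nu/2$ times the function

$$
f(W)=\max_{X\in\mathcal M}W\cdot X,\qquad \mathcal M=\mathcal U_--\mathcal U_+. \tag{2}
$$

Here $\mathcal U_\pm$ are the reduced convex hulls of the classes, in which no sample has weight above $2/(\nu m)$.

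If the hulls are disjoint, the problem is convex. If they intersect, one may search locally, as the RapMinos method of Barbero et al. does, or use the cutting-plane method of Takeda and Sugiyama (2008), which has no polynomial time bound. Barbero et al. leave open how to reach global minima and whether an initialization can come with a guarantee. We ask what the best guarantee of any efficient algorithm is, and how it depends on $p$.

The question contains a classical one. If $\nu\le2/m$, $p=2$ and the two hulls coincide, the minimum of $f$ over unit vectors is the *width* of the data. Semidefinite programming approximates width within $O(\sqrt{\log m})$ (Nemirovski et al., 1999; Varadarajan et al., 2007). Brieden (2002) excluded constant ratios unless P = NP. Varadarajan et al. excluded $(\log m)^\delta$, for some small $\delta>0$, under quasi-polynomial reductions.

More is known about the related problem of maximizing $\sum_{i\ne j}a_{ij}x_ix_j$ over $\{\pm1\}^d$. It admits an $O(\log d)$ approximation (Nemirovski et al., 1999; Charikar and Wirth, 2004), which matches the integrality gap of the relaxation (Alon et al., 2006). The hardness results of Arora et al. (2005) and Khot and Safra (2013) were improved by Minzer and Zheng (2024) to $(\log d)^{1-o(1)}$, again under quasi-polynomial reductions. This is the closest earlier result that we know of. Bhattiprolu (2026) proves inapproximability of the $\ell_1\to\ell_2$ distortion of a subspace, a problem related to (1) with constant $\nu$.

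Write $\gamma_p=(\mathbb E|g|^p)^{1/p}$ for a standard Gaussian $g$. Our sharp results use the following assumption.

**(H)** No randomized algorithm decides satisfiability of formulas of size $N$ in time $\exp((\log N)^{O(1)})$.

Our contributions are these:

- For $\nu\le 2/m$, $\mathcal M=-\mathcal M$ and $1\le p\le2$, the ratio $(1-\varepsilon)\sqrt{2\ln m}/\gamma_p$ is impossible under (H) (Theorem 9). Gaussian rounding attains the same ratio with $1+\varepsilon$ in place of $1-\varepsilon$ (Theorem 4). The threshold is $\sqrt{2\ln m}$ for $p=2$ and $\sqrt{\pi\ln m}$ for $p=1$.
- For the same instances and $2<p<\infty$, (H) excludes the ratio $2^{(\log m)^{1-\varepsilon}}$ (Theorem 10). In contrast, $p=\infty$ is solvable exactly.
- For the same instances and every finite $p\ge1$, the ratio $(\log m)^{1/2-\varepsilon}$ is NP-hard (Theorem 11).
- All three lower bounds also hold for each fixed rational $\nu\in(0,1)$, on data for which $\mathcal M$ need not be symmetric.
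- Boolean quadratic programming is hard within $\Omega(\log d)$ under (H), and NP-hard within $(\log d)^{1-\varepsilon}$ (Corollary 13).

The earlier reductions for quadratic programming encode one of $q$ labels using all $2^q$ sign vectors. The logarithm of the instance size is then at least $q$, so the result depends on the trade-off between alphabet size and soundness in the underlying proof system. Our main reduction avoids this trade-off. We first construct a subspace in which, for an unsatisfiable formula, all vectors are spread out. We then show that a small set of sign vectors detects every spread vector at the optimal Gaussian rate. The size of this set depends only polynomially on $q$.

Section 2 reduces the lower bounds to a question about slabs, and Section 3 gives the algorithm. Section 4 constructs the subspace, and Section 5 proves the lower bounds under (H). Section 6 treats polynomial-time reductions, Section 7 derives the consequences for quadratic programming, and Section 8 concludes.

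## 2. Geometry of Overlapping Hulls

Throughout, the dimension is part of the input, the data are rational, and $p$ is a fixed rational number or $\infty$. We write $\log$ for the binary logarithm.

If $k=\nu m/2$ is an integer, then $f(W)$ is the mean of the $k$ largest scores $W\cdot X_i$ in the negative class, minus the mean of the $k$ smallest scores in the positive class. If $\nu\le2/m$, the hulls are not reduced and

$$
f(W)=\max_{i\in M_-}W\cdot X_i-\min_{i\in M_+}W\cdot X_i .
$$

**Definition 1** *An instance is* hard-margin *if $\nu\le2/m$, and* overlapping *if $0$ is an interior point of $\mathcal M$. It is* centered *if it is overlapping and $\mathcal M=-\mathcal M$. For an overlapping instance, put*

$$
\mathrm{OPT}_p=\min_{W\ne0}f(W)/\|W\|_p>0 .
$$

*An algorithm has* ratio $\alpha$ *if it returns $W\neq0$ with $f(W)/\|W\|_p\le\alpha\,\mathrm{OPT}_p$.*

Full-dimensional hulls give a centered instance if they coincide, or if both are symmetric about a common point. The objective of (1) is a positive multiple of $f$, so it has the same approximation ratios.

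Our hard instances will be described in the following form.

**Definition 2** *A* slab system *consists of a rational subspace $\mathcal V\subseteq\mathbb R^n$ and rational vectors $c_1,\dots,c_J$ such that*

$$
\mathcal K=\{W\in\mathcal V:\ |c_j\cdot W|\le1\ \text{ for all } j\}
$$

*is bounded. Its radius is $R_p=\max_{W\in\mathcal K}\|W\|_p$. A reduction has* gap $g\ge2$ *if it maps a formula to a slab system and a number $Y\ge1$ so that $R_p\ge Y$ when the formula is satisfiable, and $R_p\le Y/g$ otherwise.*

**Lemma 3** *From a slab system and a positive integer $\Lambda$, each of the following can be built in polynomial time.*

*(a) A centered hard-margin instance with identical classes, $m=4(J+n)$, and*
$$R_p\le 2/\mathrm{OPT}_p\le R_p+n/\Lambda .$$

*(b) For any fixed rational $\nu\in(0,1)$, an overlapping instance with $m=O(J+n)$ such that, for $k=\nu m/2$,*
$$R_p\le 1/(k\,\mathrm{OPT}_p)\le R_p+(n+1)/\Lambda .$$

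*Given a reduction with gap $g$, an algorithm with ratio $g-1$ on either kind of instance therefore decides satisfiability.*

**Proof** Let $P$ be the orthogonal projection onto $\mathcal V$. Let $\mathcal X$ be the list of the $2(J+n)$ points $\pm Pc_j$ and $\pm\Lambda(I-P)e_i$. Then

$$
h(W):=\max_{x\in\mathcal X}W\cdot x=\max\Big\{\max_j|c_j\cdot PW|,\ \Lambda\|W-PW\|_\infty\Big\}
$$

is a norm, and its unit ball contains $\mathcal K$. If $h(W)\le1$, then $PW\in\mathcal K$ and $\|W-PW\|_p\le n/\Lambda$. Taking $\mathcal X$ for both classes gives $f=2h$, which proves (a).

For (b), write $\nu=a/b$ with integers $0<a<b$. Put $L=|\mathcal X|+1$ and $m=2bL$, so that $k=aL$. We work in $\mathbb R^{n+1}$. The negative class consists of the points $(x,-\Lambda)$ for $x\in\mathcal X$, the point $(0,\Lambda)$, and $k$ copies of the origin. The positive class consists of $m-L-k\ge k$ copies of the origin. Since $k\ge L$,

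$$
k\,f(W,\tau)=(\Lambda\tau)_++\sum_{x\in\mathcal X}(W\cdot x-\Lambda\tau)_+\ \ge\ \max\{h(W),\Lambda|\tau|\},
$$

with equality when $\Lambda\tau=h(W)$. So the set $\{kf\le1\}$ projects onto $\{h\le1\}$, and on it $|\tau|\le1/\Lambda$. This proves (b).

For the last claim, take $\Lambda\ge(n+1)g^2$. The quantity estimated in (a) or (b) is at least $Y$ for a satisfiable formula. For an unsatisfiable one it is at most $Y/g+g^{-2}\le Y(g+1)/g^2<Y/(g-1)$. ■

## 3. The Rounding Algorithm

The algorithm is the Gaussian rounding of Nemirovski et al. (1999) and Varadarajan et al. (2007), with a concave relaxation of the $\ell_p$ norm in the manner of Nesterov (1998). We claim no novelty for the method. We include the analysis because we need its leading constant.

**Theorem 4** *Let $1\le p\le2$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm that, on overlapping hard-margin instances with $-\mathcal M\subseteq s\mathcal M$ and $m\ge m_0(\varepsilon)$, has ratio*

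$$
(1+\varepsilon)\,\frac{1+s}{2}\,\frac{\sqrt{2\ln m}}{\gamma_p}
$$

*with probability at least $2/3$. Centered instances are the case $s=1$.*

**Proof** We may assume that $\varepsilon$ is small, and prove the bound with $1+O(\varepsilon)$. Let $r_\pm(W)$ be half the range of the scores in each class. Then

$$
r_+(W)+r_-(W)=\tfrac12\big(f(W)+f(-W)\big)\le\tfrac{1+s}{2}f(W). \tag{3}
$$

Scale an optimal $W^*$ so that $r_+(W^*)+r_-(W^*)=1$. By (3), $\|W^*\|_p\ge 2/((1+s)\mathrm{OPT}_p)$.

Let $K=\lceil1/\varepsilon\rceil$. Try each $\theta\in\{0,1/K,\dots,1\}$, and set $a_+=\theta+1/K$ and $a_-=1-\theta+1/K$. For one of these choices, $W^*$ and suitable offsets $b_\pm$ satisfy

$$
(W\cdot X_i-b_\pm)^2\le a_\pm^2,\qquad i\in M_\pm. \tag{4}
$$

Replace the outer product of $(W,b_+,b_-)$ with itself by a positive semidefinite matrix $Z$, which makes (4) linear. Maximize the concave function $S=\sum_{j\le n}Z_{jj}^{p/2}$. The feasible set is bounded because $\mathcal M$ has an interior point. In polynomial time we obtain a feasible $Z$ with $S\ge(1-\varepsilon)\|W^*\|_p^p$.

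Draw $(W,b_+,b_-)$ from the centered Gaussian distribution with covariance $Z$. Then $\mathbb E\|W\|_p^p=\gamma_p^pS$, and Minkowski's inequality gives $\mathbb E\|W\|_p^{2p}\le3S^2$. Since $\gamma_p^p\ge2/\pi$, the Paley–Zygmund inequality yields

$$
\Pr\big[\|W\|_p^p\ge(1-\varepsilon)\gamma_p^pS\big]\ge\varepsilon^2/8 .
$$

Put $T=\sqrt{2\ln(32m/\varepsilon^2)}$. The probability that some $|W\cdot X_i-b_\pm|$ exceeds $Ta_\pm$ is at most $2me^{-T^2/2}=\varepsilon^2/16$. So with probability at least $\varepsilon^2/16$, the norm bound holds together with

$$
\min\{f(W),f(-W)\}\le r_+(W)+r_-(W)\le(1+2\varepsilon)T .
$$

Repeat $O(\varepsilon^{-2})$ times and return the best vector $\pm W$ found. For large $m$ we have $T\le(1+\varepsilon)\sqrt{2\ln m}$, and the bound follows. ■

For $p=\infty$ the unit sphere is a union of $2n$ facets. Problem (1) is then solved exactly by $2n$ linear programs, for all data and all admissible $\nu$.

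## 4. A Subspace of Spread Vectors

Consider a formula with $N$ clauses, each on three distinct variables. In its *clause–variable game*, the referee draws a uniform clause $u$ and a uniform variable $v$ of $u$. One player sees $u$ and names one of its seven satisfying assignments. The other sees $v$ and names a value for it. They win if they agree on $v$.

We use the PCP theorem together with parallel repetition.

**Theorem 5 (Arora et al., 1998; Raz, 1998)** *There are a constant $\theta<1$ and a polynomial-time reduction from satisfiability to such formulas with the following properties. Satisfiable formulas stay satisfiable. For an unsatisfiable formula and every $k$, the probability of winning all of $k$ independent copies of the resulting game, played in parallel, is at most $\theta^k$.*

In this section and the next, formulas are outputs of this reduction. We consider vectors $\mu=(\mu_u)$ made of equal-sized blocks, with inner product $\langle\mu,\mu'\rangle=\mathbb E_u\,\mu_u\cdot\mu'_u$ for a uniform block index $u$.

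**Lemma 6** *There is a constant $\zeta<1$ for which the following holds. Given a formula and $t\ge1$, one can construct in time $(7N)^{O(t)}$ a rational subspace $\mathcal V_t$ of vectors with $N^t$ blocks of length $q=7^t$, such that:*

*(a) If the formula is satisfiable, $\mathcal V_t$ contains a vector whose blocks are all standard basis vectors.*

*(b) If it is unsatisfiable, every $\mu\in\mathcal V_t$ satisfies*

$$
\mathbb E_u\|\mu_u\|_\infty\le\zeta^t\,\big(\mathbb E_u\|\mu_u\|_2^2\big)^{1/2}. \tag{5}
$$

Encoding a game as a subspace follows Guruswami et al. (2016) and Briët et al. (2015). Their arguments use the smooth games of Khot (2002), whose size for accuracy $\delta$ is $N^{\mathrm{poly}(1/\delta)}$. We need $\delta$ to be a high inverse power of the logarithm of the final instance size, so that is too large. Lemma 6 has size $N^{O(\log(1/\delta))}$. As in Khot's construction, most coordinates of the repeated game will be idle.

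**Proof** We begin with $t=1$. Blocks are indexed by clauses, and entries by satisfying assignments $a$ of the clause. Draw $(u,v)$ as in the game, and draw $u'$ independently from the law of $u$ given $v$. Define self-adjoint operators $G$ and $B$ by

$$
\begin{aligned}
\langle\mu,G\mu'\rangle&=\mathbb E_{u,v}\sum_{a,a'}\mu_u(a)\,\mu'_u(a')\,\mathbf 1[a(v)=a'(v)],\\
\langle\mu,B\mu'\rangle&=\mathbb E_{u,v,u'}\sum_{a,a'}\mu_u(a)\,\mu'_{u'}(a')\,\mathbf 1[a(v)=a'(v)].
\end{aligned}
$$

Let $\pi_{uv}\mu_u\in\mathbb R^2$ be the marginal of $\mu_u$ on the variable $v$. The two quadratic forms are

$$
\mathbb E_{u,v}\|\pi_{uv}\mu_u\|_2^2\qquad\text{and}\qquad\mathbb E_v\big\|\mathbb E_{u|v}\,\pi_{uv}\mu_u\big\|_2^2 ,
$$

so Jensen's inequality gives $0\preceq B\preceq G$. The operator $G$ is block diagonal. Its $7\times7$ blocks have unit diagonal and entries in $[0,1]$, so $G\preceq7I$. Hence

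$$
A=I-\tfrac17(G-B)=H+\tfrac17B,\qquad H=I-\tfrac17G,
$$

satisfies $0\preceq A\preceq I$. The operator $H$ is also block diagonal, and every entry of its blocks $H_u$ has absolute value at most $6/7$.

Define $\mathcal V_t=(\ker(G-B))^{\otimes t}$. Its blocks are indexed by $t$-tuples of clauses, and their entries by $t$-tuples of assignments.

Suppose the formula has a satisfying assignment. For each clause $u$, let $\mu_u$ be the basis vector of its restriction to $u$. Then $\pi_{uv}\mu_u$ depends only on $v$, so $\langle\mu,(G-B)\mu\rangle=0$ and $\mu\in\ker(G-B)$. The vector $\mu^{\otimes t}$ proves (a).

Now suppose the formula is unsatisfiable. Let $\phi$ be any vector with blocks $\phi_u=s_ue_{a(u)}$, where $s_u=\pm1$ and $a(u)=(a_1(u),\dots,a_t(u))$. Expand $A^{\otimes t}$ according to the set $S\subseteq\{1,\dots,t\}$ of coordinates in which $B/7$ is chosen. The term of $\langle\phi,A^{\otimes t}\phi\rangle$ belonging to $S$ is

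$$
7^{-|S|}\ \mathbb E\Big[s_us_{u'}\prod_{i\notin S}H_{u_i}\big(a_i(u),a_i(u')\big)\prod_{i\in S}\mathbf 1\big[a_i(u),a_i(u')\text{ agree on }v_i\big]\Big].
$$

Here the coordinates are independent. For $i\in S$, the triple $(u_i,v_i,u'_i)$ is drawn as above. For $i\notin S$, the clause $u_i=u_i'$ is uniform.

The absolute value of this term is at most $7^{-|S|}(6/7)^{t-|S|}$ times the probability of agreement at every $i\in S$. Fix the clauses outside $S$. This probability is then the winning probability of a strategy for $|S|$ parallel games: the first player answers with $a(u)$, while the second samples the $u_i'$ from the $v_i$ and answers with $a(u')$. By Theorem 5 it is at most $\theta^{|S|}$. Summing over $S$,

$$
\langle\phi,A^{\otimes t}\phi\rangle\le\Big(\frac{6+\theta}{7}\Big)^t=\zeta^{2t},\qquad \zeta:=\sqrt{(6+\theta)/7}.
$$

The operator $A^{\otimes t}$ is positive semidefinite and acts as the identity on $\mathcal V_t$. It therefore dominates the orthogonal projection $\Pi$ onto $\mathcal V_t$, and so $\langle\Pi\phi,\Pi\phi\rangle\le\zeta^{2t}$.

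Given $\mu\in\mathcal V_t$, let $a(u)$ and $s_u$ be the position and sign of an entry of $\mu_u$ of largest absolute value. Then

$$
\mathbb E_u\|\mu_u\|_\infty=\langle\mu,\phi\rangle=\langle\mu,\Pi\phi\rangle\le\zeta^t\langle\mu,\mu\rangle^{1/2}. \qquad\blacksquare
$$

## 5. The Approximation Threshold

We now surround each block of $\mathcal V_t$ by slabs that contain the basis vectors but force spread vectors to be short.

### 5.1 Two Families of Sign Vectors

The first family supplies the slabs. It is a form, with sharp exponent, of the known fact that a polytope spanned by few random sign vectors is large in spread directions (Giannopoulos and Hartzoulaki, 2002).

**Lemma 7** *Given integers $q\ge2$ and $\lambda\ge5$, one can construct in time $\exp(O(q\log q))\cdot\mathrm{poly}(\lambda)$ a nonempty set $\mathcal R\subseteq\{\pm1\}^q$ with*

$$
|\mathcal R|=O\big(q\log q\cdot e^{\lambda^2/2+2\lambda}\big)
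$$

*such that every $y\in\mathbb R^q$ with $\|y\|_\infty\le\lambda^{-2}\|y\|_2$ satisfies*

$$
\max_{\sigma\in\mathcal R}\sigma\cdot y\ge(\lambda-4)\|y\|_2 .
$$

The second family supplies the coordinates of $W$. Random signs are used here to produce the factor $\gamma_p$, as in Kindler et al. (2010) and Guruswami et al. (2016).

**Lemma 8** *Fix $1\le p\le2$ and $\varepsilon>0$. There is $\kappa>0$ such that, for every $q$, one can construct in time $\mathrm{poly}(q)$ a list $\Omega$ of vectors in $\{\pm1\}^q$ with the following properties. For all $y\in\mathbb R^q$,*

$$
\mathbb E_{\sigma\in\Omega}(\sigma\cdot y)^2=\|y\|_2^2. \tag{6}
$$

*If moreover $\|y\|_\infty\le\kappa\|y\|_2$, then $\mathbb E_{\sigma\in\Omega}|\sigma\cdot y|^p\le(\gamma_p+\varepsilon)^p\|y\|_2^p$.*

Both lemmas are proved in the appendices.

### 5.2 Norms with $1\le p\le2$

**Theorem 9** *Assume (H). Let $1\le p\le2$ and $0<\varepsilon<1$. No polynomial-time algorithm, even a randomized one, has ratio*

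$$
(1-\varepsilon)\frac{\sqrt{2\ln m}}{\gamma_p}
$$

*on all centered hard-margin instances with $m$ large. The same holds for overlapping instances with any fixed rational $\nu\in(0,1)$.*

**Proof** Take a formula with $N$ clauses, $N$ large. Put $\lambda=\lceil\ln N\rceil$, and let $t$ be the least integer with $\zeta^t\le\lambda^{-5}$. Then $t=O(\log\lambda)$ and $q=7^t=\lambda^{O(1)}$. Take $\mathcal V_t$ from Lemma 6 and $\mathcal R$ from Lemma 7. Take $\Omega$ from Lemma 8, applied with a small constant $\varepsilon'>0$. For large $N$ we have $\lambda^{-2}\le\kappa$.

To each $\mu\in\mathcal V_t$ associate the vector $W$ with the $n=N^t|\Omega|$ coordinates

$$
W(u,\sigma)=\sigma\cdot\mu_u,\qquad\sigma\in\Omega .
$$

Let $\mathcal V$ be the space of these vectors. By (6), $\mu_u=\mathbb E_{\sigma\in\Omega}\,W(u,\sigma)\,\sigma$, so $\mu$ is a rational linear function of $W$. The slabs are

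$$
|\sigma\cdot\mu_u|\le1\qquad\text{for all }u\text{ and all }\sigma\in\Omega\cup\mathcal R. \tag{7}
$$

They bound every coordinate of $W$, so this is a slab system. It is built in time $\exp((\log N)^{O(1)})$. The instances of Lemma 3 have $m=O(N^t(|\Omega|+|\mathcal R|))$, and hence

$$
\ln m\le\lambda^2/2+O(\lambda\log\lambda). \tag{8}
$$

If the formula is satisfiable, take $\mu$ from Lemma 6(a). It satisfies (7), and all coordinates of $W$ are $\pm1$. Thus $R_p\ge Y:=n^{1/p}$.

Suppose it is unsatisfiable, and let $\mu\in\mathcal V_t$ satisfy (7). By (6), $\|\mu_u\|_2\le1$ for every $u$. Then (5) gives $\mathbb E_u\|\mu_u\|_\infty\le\lambda^{-5}$. There are two kinds of blocks.

- If $\|\mu_u\|_\infty\le\lambda^{-2}\|\mu_u\|_2$, Lemma 7 and (7) give $\|\mu_u\|_2\le1/(\lambda-4)$. By Lemma 8,
$$\mathbb E_\sigma|W(u,\sigma)|^p\le\Big(\frac{\gamma_p+\varepsilon'}{\lambda-4}\Big)^p .$$
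- Otherwise, since $1\le p\le2$ and $\|\mu_u\|_2\le1$,
$$\mathbb E_\sigma|W(u,\sigma)|^p\le\|\mu_u\|_2^p\le\|\mu_u\|_2\le\lambda^2\|\mu_u\|_\infty .$$

Averaging over $u$, for large $N$ we get

$$
\frac{\|W\|_p^p}{n}\le\Big(\frac{\gamma_p+\varepsilon'}{\lambda-4}\Big)^p+\lambda^{-3}\le\Big(\frac{\gamma_p+2\varepsilon'}{\lambda}\Big)^p .
$$

The reduction therefore has gap $g=\lambda/(\gamma_p+2\varepsilon')$. By (8), $\sqrt{2\ln m}\le(1+o(1))\lambda$. If $\varepsilon'$ is small enough and $N$ is large, then $g-1\ge(1-\varepsilon)\sqrt{2\ln m}/\gamma_p$. By Lemma 3, an algorithm with this ratio would contradict (H). ■

Theorems 4 and 9 together determine the threshold for centered hard-margin instances, including its leading constant.

### 5.3 Norms with $2<p<\infty$

For $p>2$, the $\ell_p$ norm of a spread vector is much smaller than its Euclidean norm, and the gap is no longer limited by Gaussian tails. A similar change of behavior is known for hypercontractive matrix norms (Bhattiprolu et al., 2019).

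**Theorem 10** *Assume (H). Let $2<p<\infty$ and $0<\varepsilon<1$. No polynomial-time algorithm, even a randomized one, has ratio $2^{(\log m)^{1-\varepsilon}}$ on centered hard-margin instances. The same holds for overlapping instances with any fixed rational $\nu\in(0,1)$.*

**Proof** Take $\mathcal V=\mathcal V_t$, so that $W=\mu$. Impose $|\sigma\cdot\mu_u|\le1$ for all $u$ and all $\sigma$ in a list of size $\mathrm{poly}(q)$ that satisfies (6). These slabs force $\|\mu_u\|_2\le1$.

For a satisfiable formula, Lemma 6(a) gives $R_p\ge Y:=N^{t/p}$. For an unsatisfiable one, put $c=\min\{1,p-2\}$. By (5) and Jensen's inequality, every feasible $\mu$ satisfies

$$
\mathbb E_u\|\mu_u\|_p^p\le\mathbb E_u\|\mu_u\|_\infty^{p-2}\le\mathbb E_u\|\mu_u\|_\infty^{c}\le\zeta^{ct}.
$$

The gap is $\zeta^{-ct/p}=2^{\Omega(t)}$, while $\log m=O(t\log N)$. With $t=\lceil(\log N)^{1/\varepsilon}\rceil$, the reduction takes quasi-polynomial time and $(\log m)^{1-\varepsilon}=o(t)$. Lemma 3 finishes the proof. ■

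## 6. Hardness under Polynomial-Time Reductions

The reduction of Theorem 9 is not polynomial. A different one retains the exponent $1/2$ while assuming only P ≠ NP.

A *projection game* consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma_U,\Sigma_V$, and maps $\pi_e:\Sigma_U\to\Sigma_V$ for $e\in E$. A labeling satisfies an edge $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. The *value* is the largest fraction of edges that one labeling satisfies. We use two published results.

- For $\delta_0\ge1/\log N$, satisfiability of size $N$ reduces to a biregular projection game with $\mathrm{poly}(N)$ edges and alphabets of size $\exp(\mathrm{poly}(1/\delta_0))$. The value is $1$ for satisfiable formulas and at most $\delta_0$ otherwise. The running time is polynomial in $N$ and the alphabet sizes (Moshkovitz and Raz, 2010; see also Moshkovitz, 2015).
- The $k$-fold parallel repetition of a projection game of value at most $\delta_0$ has value at most $(4\delta_0)^{k/4}$ (Dinur and Steurer, 2014).

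Following Dinur and Steurer, take $\delta_0$ to be a small inverse power of $\log N$, and $k$ a large constant. For any fixed $0<\varepsilon<1$ and $C$, this gives in polynomial time a biregular game with

$$
|\Sigma_U|,|\Sigma_V|\le2^D,\qquad D=\lceil(\log N)^\varepsilon\rceil,\qquad\text{value }1\text{ or at most }\delta=(\log N)^{-C}. \tag{9}
$$

**Theorem 11** *Let $1\le p<\infty$ and $0<\varepsilon<1/2$. Achieving ratio $(\log m)^{1/2-\varepsilon}$ on centered hard-margin instances is NP-hard. The same holds for overlapping instances with any fixed rational $\nu\in(0,1)$.*

**Proof** Start from (9) with $C=2p+3$, and view $\Sigma_V$ as a subset of $\mathbb F_2^D$. The vector $W$ has coordinates $W(v,\xi)$ for $v\in V$ and $\xi\in\mathbb F_2^D$. The subspace $\mathcal V$ is the whole space.

For $u\in U$, let $\Gamma_u$ be the set of pairs $\omega=(e,\xi)$ where $e=(u,v)$ is an edge at $u$. For such a pair and $a\in\Sigma_U$, write

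$$
W(\omega)=W(v,\xi),\qquad \chi_a(\omega)=(-1)^{\xi\cdot\pi_e(a)} .
$$

(If partial maps are allowed, set $\chi_a(\omega)=0$ where $\pi_e(a)$ is undefined.) Put

$$
\ell=\lceil(\log N)/D\rceil,\qquad K=\lceil3\sqrt{\ell D}\rceil,\qquad\Delta=2^{4D},\qquad\tau=2^{-D}.
$$

*The slabs.* Number the elements of $\Gamma_u$ from zero, and choose a prime $Q$ between $\Delta|\Gamma_u|$ and $2\Delta|\Gamma_u|$. Each pair $(\alpha,\beta)\in\mathbb F_Q^2$ defines a *list* of $\Delta$ elements of $\Gamma_u$, whose $i$-th entry is $((\alpha+i\beta)\bmod Q)\bmod|\Gamma_u|$. The entries of a random list are pairwise independent, and each is within total variation distance $1/\Delta$ of uniform.

Impose $|W(v,\xi)|\le1$ on every coordinate. In addition, consider every $u$, every list for $u$, every sequence $\omega_1,\dots,\omega_\ell$ of entries of that list, and every choice of signs $\sigma_1,\dots,\sigma_\ell$. Impose

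$$
\Big|\sum_{j=1}^{\ell}\sigma_jW(\omega_j)\Big|\le K\qquad\text{whenever}\qquad\max_{a\in\Sigma_U}\Big|\sum_{j=1}^{\ell}\sigma_j\chi_a(\omega_j)\Big|\le K. \tag{10}
$$

There are at most $|U|Q^2(2\Delta)^\ell=\mathrm{poly}(N)$ candidates, and each is tested in polynomial time.

*Value 1.* Given a labeling that satisfies all edges, put $W(v,\xi)=(-1)^{\xi\cdot b(v)}$, where $b(v)$ is the label of $v$. On each $\Gamma_u$ this vector equals some $\chi_a$. It is therefore feasible, and $R_p\ge Y:=n^{1/p}$.

*Value at most $\delta$.* Let $W$ be feasible. Define $z(v,\xi)$ to be the sign of $W(v,\xi)$ if $|W(v,\xi)|>K/\ell$, and zero otherwise. We claim that

$$
\mathbb E_{v,\xi}|z(v,\xi)|<d_0:=(\log N)^{-p}. \tag{11}
$$

For each $u$, put

$$
d_u=\mathbb E_{\omega\in\Gamma_u}|z(\omega)|,\qquad b_u=\max_a\big|\mathbb E_{\omega\in\Gamma_u}z(\omega)\chi_a(\omega)\big| ,
$$

and let $a_u$ attain the maximum. The Fourier coefficients $\hat z_v(b)=\mathbb E_\xi\, z(v,\xi)(-1)^{\xi\cdot b}$ satisfy $\sum_b\hat z_v(b)^2\le1$. So we can label each $v$ at random, giving it the label $b\in\Sigma_V$ with probability at least $\hat z_v(b)^2$. Label each $u$ by $a_u$. This labeling satisfies at most a $\delta$ fraction of the edges, so by Cauchy–Schwarz,

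$$
\mathbb E_ub_u\le\mathbb E_{e=(u,v)}|\hat z_v(\pi_e(a_u))|\le\big(\mathbb E_e\,\hat z_v(\pi_e(a_u))^2\big)^{1/2}\le\sqrt\delta .
$$

Suppose (11) fails. By biregularity, $\mathbb E_ud_u\ge d_0$. For large $N$ we have $\ell\sqrt\delta\le d_0/2$, so some $u$ satisfies

$$
d_u\ge\ell b_u+d_0/2 .
$$

Fix this $u$, and consider the at most $2^D+1$ functions $|z|$ and $z\chi_a$ on $\Gamma_u$. By Chebyshev's inequality, the average of one of them over a random list differs from its average over $\Gamma_u$ by more than $\tau+2/\Delta$ with probability at most $1/(\Delta\tau^2)=2^{-2D}$. Hence there is a list on which all these errors are at most $2\tau$.

For large $N$ we have $2\tau(\ell+1)\le d_0/2$. The fraction of entries of this list with $z\ne0$ is therefore at least

$$
d_u-2\tau\ge\ell(b_u+2\tau)>0 .
$$

If $\omega$ is uniform among these entries, it follows that $|\mathbb E\,z(\omega)\chi_a(\omega)|\le1/\ell$ for every $a$.

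Draw $\omega_1,\dots,\omega_\ell$ independently in this way, and put $\sigma_j=z(\omega_j)$. By Hoeffding's inequality and a union bound,

$$
\Pr\Big[\max_a\Big|\sum_j\sigma_j\chi_a(\omega_j)\Big|>1+2\sqrt{\ell D}\Big]\le2^{D+1}e^{-2D}<1 .
$$

So for some outcome, the slab in (10) has been imposed. But $\sum_j\sigma_jW(\omega_j)=\sum_j|W(\omega_j)|>K$, which is a contradiction. This proves (11).

All coordinates of $W$ have absolute value at most one, so (11) gives

$$
\|W\|_p^p/n\le(K/\ell)^p+(\log N)^{-p}.
$$

Since $K/\ell=O(D/\sqrt{\log N})$, the gap is $\Omega((\log N)^{1/2-\varepsilon})$. The instances of Lemma 3 have $\log m=O(\log N)$. Running the argument with $\varepsilon/2$ in place of $\varepsilon$ proves the theorem. ■

## 7. Consequences for Width and Quadratic Programming

Nemirovski et al. (1999) approximate the maximum of a quadratic form under $m$ constraints $(x_j\cdot W)^2\le1$ within $2\ln(2m)$. Under (H), their leading constant cannot be improved.

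**Corollary 12** *Assume (H), and let $0<\varepsilon<1$. The width of $m$ points cannot be approximated within $(1-\varepsilon)\sqrt{2\ln m}$ in polynomial time. The maximum of $\|W\|_2^2$ under $m$ constraints $(x_j\cdot W)^2\le1$ cannot be approximated within $(2-\varepsilon)\ln m$.*

**Proof** For the list $\mathcal X$ in Lemma 3(a), the two quantities equal $\mathrm{OPT}_2$ and $(2/\mathrm{OPT}_2)^2$. Apply the gap reduction of Theorem 9 with $p=2$, noting that $\gamma_2=1$. ■

To pass to Boolean variables, we penalize the distance from a subspace and then remove the diagonal by duplicating variables, as in Arora et al. (2005).

**Corollary 13** *Consider maximizing $\sum_{i\ne j}a_{ij}x_ix_j$ over $x\in\{\pm1\}^d$. Under (H), there is $c>0$ such that no polynomial-time algorithm has ratio $c\log d$ for all large $d$. For every $0<\varepsilon<1$, the ratio $(\log d)^{1-\varepsilon}$ is NP-hard.*

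**Proof** Take the slab system of Theorem 9 or Theorem 11 with $p=2$, with gap $g$ and $Y^2=n$. The map $T:W\map(c_j\cdot W)_{j\le J}$ is injective on $\mathcal V$. Let $P$ be the orthogonal projection onto $T\mathcal V$, and define

$$
Q(z)=\|T^{-1}Pz\|_2^2/n,\qquad F(z)=Q(z)-2\|z-Pz\|_2^2 .
$$

If the formula is unsatisfiable, then $Q(z)\le g^{-2}\|Pz\|_\infty^2$ for all $z$. In particular, if some $Q(e_j)>1$, we can declare the formula satisfiable. We may thus assume that the diagonal coefficients of $F$ lie in $[-2,1]$.

For a satisfiable formula, the maximum of $F$ on $[-1,1]^J$ is at least $1$. For an unsatisfiable one, take $z\in[-1,1]^J$ and put $r=\|z-Pz\|_2$. Then

$$
F(z)\le g^{-2}(1+r)^2-2r^2\le2g^{-2}.
$$

Now substitute $z_j=\frac1L\sum_{l=1}^Lx_{jl}$ with $L=\lceil2Jg^2\rceil$, and delete all terms $x_{jl}^2$. On the solid cube, the deletion changes the value by at most $2J/L\le g^{-2}$. The remaining form is multilinear, so its maximum is attained at a sign vector. That maximum is at least $1-g^{-2}$ in the satisfiable case and at most $3g^{-2}$ otherwise.

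There are $d=JL$ variables. For Theorem 9, $g^2=\Theta(\lambda^2)$ and $\log d=O(\lambda^2)$. For Theorem 11, $\log d=O(\log N)$, and $g^2\ge(\log N)^{1-\varepsilon'}$ for any chosen $\varepsilon'>0$. Both claims follow. ■

## 8. Conclusions and Further Work

For the centered hard-margin Eν–SVM, and assuming (H), the regularization norm decides how much can be guaranteed about global optimality. For $1\le p\le2$, the limit is $\sqrt{2\ln m}/\gamma_p$. Any descent method started from the output of Theorem 4 attains it, and no polynomial-time method improves the leading constant in the worst case. For finite $p>2$, no polylogarithmic guarantee exists. For $p=\infty$, the problem is tractable.

These statements concern the training objective, not test accuracy. The matching upper bound requires hard margin and centered overlap. For fixed $\nu$ we prove only lower bounds, on asymmetric data with repeated samples, and we do not claim that they are tight. It also remains open whether the sharp constant of Theorem 9 follows from P ≠ NP alone, and what the exact ratio is for $2<p<\infty$.

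## Appendix A. Proof for Lemma 7 (Detecting Spread Vectors)

Let $\|y\|_2=1$ and $\|y\|_\infty\le\lambda^{-2}$, so that $\sum_ay_a^4\le\lambda^{-4}$. Tilt the uniform distribution on $\{\pm1\}^q$ by the density $e^{\lambda\sigma\cdot y}/Z$, where $Z=\prod_a\cosh(\lambda y_a)$. The coordinates remain independent, so $\sigma\cdot y$ has variance at most one under the tilted law.

Since $x-x^3/3\le\tanh x\le x$ for $x\ge0$, the tilted mean $\sum_ay_a\tanh(\lambda y_a)$ lies in $[\lambda-1,\lambda]$. By Chebyshev's inequality, $\sigma\cdot y\in[\lambda-3,\lambda+2]$ with tilted probability at least $3/4$.

The bound $\ln\cosh x\ge x^2/2-x^4/12$ gives $Z\ge e^{\lambda^2/2-1/12}$. Under the uniform distribution, therefore,

$$
\Pr[\sigma\cdot y\ge\lambda-3]\ge\tfrac34\,Z\,e^{-\lambda(\lambda+2)}\ge\tfrac12e^{-\lambda^2/2-2\lambda}. \tag{12}
$$

Let $\beta$ be a rational number between half of the right-hand side of (12) and the right-hand side itself. For each of the $(2q+1)^q$ vectors $y'\in[-1,1]^q\cap q^{-1}\mathbb Z^q$, form the set

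$$
S(y')=\{\sigma:\sigma\cdot y'\ge\lambda-7/2\}.
$$

Keep the sets of density at least $\beta$. Repeatedly select a sign vector that lies in at least a $\beta$ fraction of the kept sets not yet hit. Such a vector exists by averaging. After $O(q\log q/\beta)$ selections, all kept sets are hit. Let $\mathcal R$ consist of the selected vectors and the all-ones vector. Exhaustive search does all this in the stated time.

Finally, round a vector $y$ as above to the nearest grid vector $y'$, so that $\|y-y'\|_1\le1/2$. By (12), the set $S(y')$ was kept. Any $\sigma\in\mathcal R\cap S(y')$ satisfies $\sigma\cdot y\ge\lambda-4$. ■

## Appendix B. Proof for Lemma 8 (Gaussian Moments from Few Signs)

For each fixed $k\ge2$, a list of $\mathrm{poly}(q)$ sign vectors with uniform, $k$-wise independent coordinates can be constructed in polynomial time (Alon et al., 1986). Pairwise independence gives (6). We show that the second property holds for some $k$ and $\kappa$ that do not depend on $q$.

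Suppose not. Then for every $k$ there is a sum $Z_k=\sigma\cdot y^{(k)}$ of $k$-wise independent signs with

$$
\|y^{(k)}\|_2=1,\qquad\|y^{(k)}\|_\infty\le1/k,\qquad\mathbb E|Z_k|^p>(\gamma_p+\varepsilon)^p .
$$

For $j\le k$, the $j$-th moment of $Z_k$ equals that of the same sum with fully independent signs. By the central limit theorem and Khintchine's inequality, this moment converges to the $j$-th Gaussian moment as $k\to\infty$. The method of moments shows that $Z_k$ converges in distribution to a standard Gaussian.

The fourth moments are bounded and $p\le2$, so the variables $|Z_k|^p$ are uniformly integrable. Hence $\mathbb E|Z_k|^p\to\gamma_p^p$, a contradiction. ■
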